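# RELAXATION AND CONVERSE LYAPUNOV RESULTS FOR NONLINEAR SYSTEMS DESCRIBED BY COUPLED DIFFERENTIAL AND DIFFERENCE EQUATIONS WITH FLUCTUATING DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This work determines when the stability of a nonlinear system of coupled differential and difference equations survives small time-varying errors in its delays. The right-hand sides are time-invariant and locally Lipschitz, and there are finitely many distinct positive point delays. Robustness is understood on bounded sets and up to an arbitrarily small offset. As the delay errors and their rates tend to zero, the limits of bounded solutions on compact time intervals are shown to be exactly the solutions of an explicit measure-valued system. Every such solution is reached with errors that tend to zero in $C^\infty$. Robust Input-to-Output Stability is then proved equivalent to Input-to-Output Stability of the measure-valued system. For outputs that depend only on the differential state, it is also equivalent to the existence, for each bounded set and offset, of a Lyapunov–Krasovskii functional for the constant-delay system that is a polynomial in that state and in finitely many integral moments. The same functionals characterize robust Input-to-State Stability when the difference equation satisfies a Razumikhin condition. An example satisfies this condition and is globally exponentially stable for all constant delays, yet is exponentially unstable under arbitrarily $C^\infty$-small periodic delay errors.

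## 1. Introduction

We study control systems in which a differential equation is coupled with a continuous-time difference equation:

$$\dot x(t)=f(x(t),z(t),v(t)) \tag{1.1a}$$

$$y(t)=g(x(t),z(t),v(t)) \tag{1.1b}$$

$$z(t)=\big(y(t-\tau_1(t)),\dots,y(t-\tau_m(t))\big),\qquad Y(t)=H(x(t),y(t)) \tag{1.1c}$$

Here $x(t)\in\mathbb R^{n_1}$, $y(t)\in\mathbb R^{n_2}$, and $Y$ is a finite-dimensional output. The signal $v=(d,u)$ consists of a disturbance $d(t)\in D$ and an input $u(t)\in U$. The following hypotheses are in force throughout.

**(P1)** $D$ and $U$ are subsets of Euclidean spaces, $D$ is compact and non-empty, and $U$ is closed with $0\in U$. The maps $f,g$ are locally Lipschitz and vanish when $(x,z,u)=0$. The map $H$ is continuous with $H(0,0)=0$.

**(P2)** Nominal delays $0<r_1<\dots<r_m$ are given. The actual delays are Lipschitz functions with $\Delta_1(\tau)\le\frac12\min\{1,r_1\}$, where

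$$\Delta_k(\tau):=\max_{1\le i\le m}\ \max_{0\le j\le k}\ \operatorname*{ess\,sup}_{t\ge0}\Big|\frac{d^j}{dt^j}\big(\tau_i(t)-r_i\big)\Big| .$$

The *nominal system* is (1.1) with $\tau_i(t)\equiv r_i$. We put $r:=2r_m$. The data are $x(0)$, a bounded Borel function $y$ on $[-r,0)$, and a bounded Borel function $v$. Equation (1.1a) is required almost everywhere and (1.1b) for all $t\ge0$. As in [9], the component $y$ may be discontinuous.

**Motivation for the problem.** System (1.1) contains the lossless propagation models and both standard forms of neutral equations with point delays. Bellman's form is obtained with $y=(x,\dot x)$. Hale's form $\frac{d}{dt}(y-G(z))=F(y,z,v)$ is obtained with $x=y-G(z)$.

Karafyllis, Pepe and Jiang [9] treated a larger class of such systems as feedback interconnections. They derived Input-to-Output Stability (IOS) and Input-to-State Stability (ISS) from a Lyapunov condition for the differential part, a Razumikhin-type condition for the difference part, and a small-gain inequality. Their framework admits time-varying delays, but their conditions are only sufficient [9, Remark 3.2]. We ask for a condition that is necessary and sufficient for stability in the presence of small delay variations. We also ask which systems can be proved stable by the functionals used in practice, namely smooth functions of $x$ and of integrals of the history of $y$.

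For linear systems, sensitivity to constant delay errors is described by the classical theory of strong stability [8, Chapter 9]. Linear difference equations with time-varying delays are studied in [6,11]. Coron and Nguyen [5] showed that the small delay variations created by a quasilinear hyperbolic system can destroy its exponential stability in $C^1$. On the converse side, quadratic functionals are constructed for linear coupled systems in [7]. The nonlinear converse theorems in [2,13] (see also [3]) give continuous or Lipschitz functionals with no prescribed form. For differential inclusions, smooth Lyapunov functions exist exactly when stability is robust [4,16]. We prove a counterpart of this equivalence for (1.1), in which the relevant perturbation is a fluctuation of the delays.

The contributions are the following.

1. **A relaxation theorem** (Theorem 2.2). In the limit of vanishing delay errors, each delayed value keeps its own distribution, but the joint distribution of the delayed values is arbitrary. The limit is the same for $C^1$-small and for $C^\infty$-small errors.
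2. **An exact stability criterion** (Theorem 3.3). Delay-robust IOS, in the semiglobal practical sense of Definition 3.1, is equivalent to IOS of the relaxed system. Only (P1-2) are assumed.
3. **A converse Lyapunov theorem** (Theorem 3.4). For outputs $H(x)$, delay-robust IOS is equivalent to the existence of polynomial functionals for the nominal system, one for each bounded set and offset. Under the Razumikhin condition of [9], this characterizes delay-robust ISS with no small-gain requirement (Corollary 3.6).
4. **A counterexample** (Example 4.1). Exponential ISS for all constant delays, even together with the Razumikhin condition, implies neither robustness nor the existence of such functionals.

Relaxations defined by conditions on marginals go back to Warga's work on delayed controls. Rosenblueth and Vinter [14] showed that, for several fixed delays, this "weak" relaxation can be strictly larger than the closure of the ordinary controls; see also [19]. Theorem 2.2 shows that the gap closes once the delays may fluctuate, also when the delayed signal is generated by nonlinear feedback.

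Section 2 introduces the relaxed system and proves the relaxation theorem. Section 3 states the stability results, whose longer proofs are in the Appendix. Section 4 contains examples and Section 5 the conclusions.

**Notations**

* $B_s$ is the closed Euclidean ball of radius $s$ about the origin, and $E_\mu:=D\times(U\cap B_\mu)$. The classes $K_\infty$ and $KL$ have their usual meaning.
* An *$(s,\mu)$-solution* is a solution of (1.1) with $|x(0)|\le s$, $|y(t)|\le s$ for $t<0$, and $v(t)\in E_\mu$ for all $t\ge0$.
* $\langle\nu,w\rangle$ is the integral of $w$ against the measure $\nu$, and $F_\#\nu$ is the image of $\nu$ under $F$.
* A *Young measure* on a bounded interval is a measurable family $(\nu_t)$ of probability measures carried by a common compact set. A uniformly bounded sequence $y^k$ *generates* it if $\int w(t,y^k(t))dt\to\int\langle\nu_t,w(t,\cdot)\rangle dt$ for every continuous $w$. Every uniformly bounded sequence has a subsequence that generates a Young measure. Every Young measure carried by $B_s$ is generated by functions with values in $B_s$ [18, Chapter IV].

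## 2. Relaxation Results for Coupled Differential and Difference Equations

The method of steps, as in [9, Theorem 2.1], gives a unique solution of (1.1), which continues as long as $x$ is bounded. All delays are at least $r_1/2$. Hence bounds on $s$, on $\mu$ and on $x$ over $[0,T]$ give a bound on $y$ over $[0,T]$ that does not depend on the delays.

**Definition 2.1:** *A relaxed solution on $[0,T]$ consists of a Lipschitz function $x$, a Young measure $(\nu_t)_{t\in[-r_m,T]}$ on $\mathbb R^{n_2}$, and a Young measure $(\pi_t)_{t\in[0,T]}$ on $\mathbb R^{mn_2}\times D\times U$, such that for almost all $t\in[0,T]$*

$$\dot x(t)=\langle\pi_t,f(x(t),\cdot)\rangle \tag{2.1a}$$

$$\nu_t=g(x(t),\cdot)_\#\pi_t \tag{2.1b}$$

$$\text{the } z_i\text{-marginal of }\pi_t\text{ is }\nu_{t-r_i},\qquad i=1,\dots,m. \tag{2.1c}$$

*It is a relaxed $(s,\mu)$-solution if $|x(0)|\le s$, the measures $\nu_t$ with $t<0$ are carried by $B_s$, and the $v$-marginals of $\pi_t$ are carried by $E_\mu$.*

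We say that solutions $(x^k,y^k)$ with inputs $v^k$ *converge* to $(x,\nu,\pi)$ if they are uniformly bounded, $x^k\to x$ uniformly on $[0,T]$, $y^k$ generates $\nu$, and $(z^k,v^k)$ generates $\pi$.

**Theorem 2.2:** *Consider system (1.1) under hypotheses (P1-2), and let $T>0$.*

*(a) Let a uniformly bounded sequence of $(s_k,\mu_k)$-solutions on $[0,T]$ be given, with $s_k\to s$, $\mu_k\to\mu$ and $\Delta_1(\tau^k)\to0$. Then a subsequence converges to a relaxed $(s,\mu)$-solution.*

*(b) Every relaxed $(s,\mu)$-solution on $[0,T]$ is the limit of $(s,\mu)$-solutions whose delays $\tau^k$ are of class $C^\infty$ and satisfy $\Delta_k(\tau^k)\to0$.*

Part (b) is the difficult one. The maps $t\mapsto t-\tau_i(t)$ preserve the order of time and are almost translations, yet they must imitate arbitrary permutations of the values of one signal. The next lemma constructs a signal for which this is possible.

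**Lemma 2.3:** *Let $G$ be a finite group, $k\ge1$ and $\varepsilon\in(0,1)$. There exist a step function $\Lambda:[0,1)\to G$, taking each value on a set of measure $1/|G|$, and functions $\psi_\sigma\in C_c^\infty((0,1))$, $\sigma\in G$, with $\|\psi_\sigma\|_{C^k}\le\varepsilon$, such that for each $\sigma$*

$$\Lambda(\theta-\psi_\sigma(\theta))=\sigma\Lambda(\theta) \tag{2.2}$$

*outside a set of measure at most $\varepsilon$.*

**Proof:** If $\psi\in C_c^\infty((0,1))$ and $\|\psi\|_{C^1}<1$, then $\theta\mapsto\theta-\psi(\theta)$ maps $[0,1)$ onto itself, so (2.2) makes sense.

Call $\alpha>0$ *attainable* if, for every $\eta\in(0,1)$, there are $\Lambda$ and $\psi_\sigma$ as in the statement with $\|\psi_\sigma\|_{C^k}\le\eta$ and with exceptional sets of measure at most $\alpha$. The value $1$ is attainable, with $\psi_\sigma=0$. Put $n=|G|$. We show that if $\alpha$ is attainable, then so is $(1-1/n)\alpha+\kappa$ for every $\kappa>0$. The infimum of the attainable values is then zero, which proves the lemma.

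Fix $\eta$. Choose $\chi\in C_c^\infty((0,1))$ equal to $1$ outside a set of measure $\kappa$, and a multiple $M$ of $n^2$ with $\|\chi\|_{C^k}/M\le\eta/2$. Take $\Lambda,\psi_\sigma$ that attain $\alpha$ with norms at most $\eta/(2M^k)$. For the identity element we may take $\psi_{\rm id}=0$, with empty exceptional set.

Let $(c_j)_{j\in\mathbb Z}$ be a sequence in $G$ of period $n^2$ in which every ordered pair occurs once per period as $(c_{j-1},c_j)$. An Euler circuit of the complete directed graph on $G$, with loops, provides one. For $\theta=(j+\theta')/M$, where $0\le j<M$ and $\theta'\in[0,1)$, define

$$\tilde\Lambda(\theta)=c_j\Lambda(\theta'),\qquad \tilde\psi_\sigma(\theta)=\frac{\chi(\theta)+\psi_{\sigma_j}(\theta')}{M},\qquad \sigma_j:=c_{j-1}^{-1}\sigma c_j .$$

Then $\tilde\Lambda$ is equidistributed, $\tilde\psi_\sigma\in C_c^\infty((0,1))$, and $\|\tilde\psi_\sigma\|_{C^k}\le\eta$.

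Suppose that $\chi(\theta)=1$, which forces $j\ge1$, and that $\theta'$ is not exceptional for $\sigma_j$. Then $\theta-\tilde\psi_\sigma(\theta)$ lies in block $j-1$, and

$$\tilde\Lambda(\theta-\tilde\psi_\sigma(\theta))=c_{j-1}\Lambda(\theta'-\psi_{\sigma_j}(\theta'))=c_{j-1}\sigma_j\Lambda(\theta')=\sigma\tilde\Lambda(\theta).$$

For exactly a fraction $1/n$ of the blocks we have $\sigma_j={\rm id}$, and in those blocks no $\theta'$ is exceptional. The new exceptional set therefore has measure at most $\kappa+(1-1/n)\alpha$. ◁

**Remark 2.4:** The function $\Lambda$ is a block of a generalized Morse sequence [10]. The construction was suggested by the closeness in edit distance of long names in loosely Bernoulli systems of zero entropy [12]. Separating scales to keep all derivatives small is familiar from [1].

**Proof of Theorem 2.2:** (a) The functions $x^k$ are equi-Lipschitz. Along a subsequence, $x^k\to x$ uniformly, $y^k$ generates some $\nu$, and $(z^k,v^k)$ generates some $\pi$. The bounds pass to the limit, and (2.1a,b) follow from the continuity of $f$ and $g$.

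Let $w$ be continuous with compact support in $(0,T)\times\mathbb R^{n_2}$. The substitution $t'=t-\tau_i^k(t)+r_i$ tends to the identity uniformly, together with its derivative. Hence

$$\int_0^Tw(t,z_i^k(t))\,dt-\int_0^Tw(t',y^k(t'-r_i))\,dt'\to0,$$

which gives (2.1c).

(b) Let $(\bar x,\nu,\pi)$ be a relaxed $(s,\mu)$-solution, and extend $\nu_t$ to $t<-r_m$ by the Dirac mass at $0$. Fix $k\ge1$ and a small $\varepsilon>0$. Constants $C$ below depend on neither. Distances between probability measures are Wasserstein distances of order one.

*Step 1: reduction to permutations.* By Dirichlet's approximation theorem there are positive integers $M,M_1,\dots,M_m$ such that $h=T/M$ satisfies $h\le\varepsilon$ and $|r_i-M_ih|\le\varepsilon h$ for all $i$. Let $\nu^j$ and $\pi^j$ be the averages of $\nu_t$ and $\pi_t$ over the cell $[jh,(j+1)h)$. Only finitely many cells are needed. For $0\le j<M$, equation (2.1c) shows that the $z_i$-marginal of $\pi^j$ is within $C\varepsilon$ of $\nu^{j-M_i}$. By (2.1b), $g(\bar x(jh),\cdot)_\#\pi^j$ is within $C\varepsilon$ of $\nu^j$.

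For a large integer $q$, choose points $(z^j(l),v^j(l))$, $l=1,\dots,q$, in the support of $\pi^j$, whose empirical measure is within $\varepsilon$ of $\pi^j$. Put $y^j(l)=g(\bar x(jh),z^j(l),v^j(l))$. For $j<0$, choose points $y^j(l)\in B_s$ whose empirical measure is within $\varepsilon$ of $\nu^j$.

The empirical measures of $z_i^j(\cdot)$ and $y^{j-M_i}(\cdot)$ are then within $C\varepsilon$ of each other. By Birkhoff's theorem on doubly stochastic matrices, there are permutations $\sigma_{ij}$ of $\{1,\dots,q\}$ with

$$\frac1q\sum_{l=1}^q\big|z_i^j(l)-y^{j-M_i}(\sigma_{ij}l)\big|\le C\varepsilon. \tag{2.3}$$

*Step 2: the delays.* Apply Lemma 2.3 to the symmetric group on $q$ letters, with $\varepsilon h^k$ in place of $\varepsilon$. Let $l(\theta)$ be the image of the letter $1$ under $\Lambda(\theta)$. It is uniformly distributed. For $t=(j+\theta)h$ with $\theta\in[0,1)$, set $\bar y(t)=y^j(l(\theta))$ and, if $0\le j<M$,

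$$(\bar z,\bar v)(t)=(z^j,v^j)(l(\theta)),\qquad \tau_i(t)=M_ih+h\psi_{\sigma_{ij}}(\theta).$$

For $t\ge T$ put $\tau_i(t)=M_ih$ and give $\bar v$ any constant value in $E_\mu$. The delays are smooth and $\Delta_k(\tau)\le2\varepsilon$. By (2.2), the equality $\bar y(t-\tau_i(t))=y^{j-M_i}(\sigma_{ij}l(\theta))$ holds outside a fraction $\varepsilon$ of each cell. With (2.3) this gives

$$\int_0^T|\bar z_i(t)-\bar y(t-\tau_i(t))|\,dt\le C\varepsilon. \tag{2.4}$$

The construction and (2.1a) also give, for $0\le t<T$,

$$|\bar y(t)-g(\bar x(t),\bar z(t),\bar v(t))|\le C\varepsilon,\qquad \Big|\bar x(t)-\bar x(0)-\int_0^tf(\bar x,\bar z,\bar v)\Big|\le C\varepsilon. \tag{2.5}$$

*Step 3: the true solution.* Let $(x,y)$ solve (1.1) with these delays, the input $\bar v$, and the initial data $\bar x(0)$ and $\bar y|_{[-r,0)}$. This is an $(s,\mu)$-solution. Put $e(t)=|x(t)-\bar x(t)|$ and $F(t)=\int_{-r}^t|y-\bar y|$, so that $F=0$ for $t\le0$.

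As long as $e\le1$, all signals stay in a fixed compact set. Since $|\dot\tau_i|\le1/2$ and $\tau_i\ge r_1/2$, inequality (2.4) yields

$$\int_0^t|z-\bar z|\le C\big(F(t-r_1/2)+\varepsilon\big).$$

The Lipschitz property and (2.5) then give

$$e(t)+F(t)\le C\Big(\int_0^te+F(t-r_1/2)+\varepsilon\Big).$$

At most $2T/r_1+1$ iterations remove the delayed term, and Gronwall's inequality gives $e+F\le C\varepsilon$. For small $\varepsilon$ the solution therefore exists on $[0,T]$. It is $C\varepsilon$-close to $\bar x$ uniformly, and $(y,z)$ is $C\varepsilon$-close to $(\bar y,\bar z)$ in $L^1$.

Finally let $\varepsilon\to0$ and $k\to\infty$. The cells shrink, and on each cell the distributions of $\bar y$ and $(\bar z,\bar v)$ are within $C\varepsilon$ of $\nu^j$ and $\pi^j$. These signals thus generate $\nu$ and $\pi$, and so do $y$ and $(z,\bar v)$. ◁

## 3. Stability Results

For $\beta\in KL$, $\gamma\in K_\infty$ and $R,\varepsilon>0$, we consider the estimate

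$$|Y(t)|\le\max\{\beta(s,t),\gamma(\mu),\varepsilon\}. \tag{3.1}$$

For given delays, we say that (3.1) *holds within radius $R$* if it is satisfied by every $(s,\mu)$-solution with $s,\mu\le R$, at every time $t$ such that $|x|,|y|\le R$ on $[0,t]$.

**Definition 3.1:** *System (1.1) is delay-robustly IOS if there exist $\beta\in KL$ and $\gamma\in K_\infty$ with the following property: for all $R,\varepsilon>0$ there is $\delta>0$ such that (3.1) holds within radius $R$ whenever $\Delta_1(\tau)\le\delta$. If $H(x,y)=(x,y)$, the system is called delay-robustly ISS.*

**Remark 3.2:** For a general output, the definition does not assert boundedness of the state. For ISS it does, and it is the usual semiglobal practical property.

Indeed, given $R_0$ and $\varepsilon$, put $R_1=\max\{R_0,\beta(R_0,0),\gamma(R_0),\varepsilon\}$. Let $R\ge R_1+1$ bound $|g|$ for $|x|\le R_1+1$, $|z_i|\le R_1$ and $v\in E_{R_0}$. A solution bounded by $R_1$ before time $t$ is bounded by $R$ slightly beyond $t$, and hence by $R_1$ there. For small $\delta$, every solution with $s,\mu\le R_0$ therefore exists and satisfies (3.1) for all $t\ge0$.

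Our first main result needs no assumption on either subsystem. Its proof is in the Appendix.

**Theorem 3.3:** *Under hypotheses (P1-2), the following statements are equivalent.*

**(a)** *System (1.1) is delay-robustly IOS.*

**(b)** *There exist $\beta\in KL$ and $\gamma\in K_\infty$ such that, for all $R,\varepsilon>0$, there are $k\ge1$ and $\delta>0$ for which (3.1) holds within radius $R$ for all $C^\infty$ delays with $\Delta_k(\tau)\le\delta$.*

**(c)** *There exist $\beta\in KL$ and $\gamma\in K_\infty$ such that every relaxed $(s,\mu)$-solution satisfies*

$$|H(x(t),y)|\le\max\{\beta(s,t),\gamma(\mu)\}\quad\text{for almost all }t\ge0\text{ and all }y\in\operatorname{supp}\nu_t. \tag{3.2}$$

We next describe the functionals. A state of the nominal system is a pair $(x,\varphi)$, where $\varphi:[-r_m,0)\to\mathbb R^{n_2}$ is a bounded Borel function. Its norm is $\|(x,\varphi)\|=\max\{|x|,\sup|\varphi|\}$. A *moment* is a functional

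$$I(\varphi)=\int_{-r_i}^0w(\theta,\varphi(\theta))\,d\theta, \tag{3.3}$$

where $1\le i\le m$ and $w$ is a monomial. Its derivative along the nominal system is

$$\dot I=w(0,g(x,z,v))-w(-r_i,z_i)-\int_{-r_i}^0\partial_\theta w(\theta,\varphi(\theta))\,d\theta,\qquad z=(\varphi(-r_1),\dots,\varphi(-r_m)). \tag{3.4}$$

A *polynomial functional* has the form $V(x,\varphi)=\Phi(x,I_1(\varphi),\dots,I_k(\varphi))$, where $\Phi$ is a polynomial and the $I_j$ are moments. Its derivative $\dot V(x,\varphi,v)$ is computed from (1.1a) and (3.4) by the chain rule.

The second main result is also proved in the Appendix.

**Theorem 3.4 (Converse Lyapunov theorem):** *Assume (P1-2), and let the output $H=H(x)$ depend only on $x$. Then system (1.1) is delay-robustly IOS if and only if the following holds.*

**(d)** *There exist $a_1,a_2,\zeta\in K_\infty$ such that, for all $R,\varepsilon>0$, some polynomial functional $V$ satisfies*

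$$a_1(|H(x)|)-\varepsilon\le V(x,\varphi)\le a_2(\|(x,\varphi)\|)+\varepsilon \tag{3.5}$$

$$\dot V(x,\varphi,v)\le-V(x,\varphi)+\varepsilon \tag{3.6}$$

*whenever $\|(x,\varphi)\|\le R$ and $v=(d,u)\in D\times U$ with $\zeta(|u|)\le\varepsilon$.*

**Remark 3.5:**

(i) Statement (d) involves only the nominal system. Once the comparison functions, $R$, $\varepsilon$, the moments and the degree are fixed, (3.5) and (3.6) are linear inequalities in the coefficients of $\Phi$.

(ii) The sufficiency proof applies to any $\Phi$ and $w$ of class $C^1$. Such functionals therefore certify no more than polynomial ones.

(iii) In [9, Theorem 3.3] the functional depends only on the differential part of the state, and the difference part enters through a gain. Here $V$ also depends on averages of $y$, and that gain is replaced by the offset $\varepsilon$.

To obtain ISS we use the time-invariant form of the condition in [9, Corollary 3.7].

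**(H)** There exist a continuous function $W$, functions $b_1,b_2,\kappa\in K_\infty$ and a constant $\lambda\in(0,1)$ such that $b_1(|y|)\le W(y)\le b_2(|y|)$ and, for all $x,z,v$,

$$W(g(x,z,v))\le\max\Big\{\lambda\max_iW(z_i),\ \kappa(|x|),\ \kappa(|u|)\Big\}.$$

No restriction is placed on the gain $\kappa$.

**Corollary 3.6:** *Under (P1-2) and (H), system (1.1) is delay-robustly ISS if and only if (d) holds with $H(x)=x$.*

**Proof:** Necessity follows from Theorem 3.4. Conversely, by Theorems 3.3 and 3.4, statement (d) gives $|x(t)|\le\max\{\beta(s,t),\gamma(\mu)\}$ for relaxed solutions. Iterating (H) by means of (2.1b,c) yields, for almost all $t$,

$$\max_{\operatorname{supp}\nu_t}W\le\max\Big\{\lambda^{t/r_m}b_2(s),\ \sup_{0\le t'\le t}\lambda^{(t-t')/r_m}\kappa(|x(t')|),\ \kappa(\mu)\Big\}.$$

Splitting the supremum at $t'=t/2$ gives an estimate of the form (3.2) for the output $(x,y)$. Theorem 3.3 applies. ◁

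When the delayed terms enter affinely, robustness is automatic.

**Corollary 3.7:** *Assume (P1-2). Let $H=H(x)$, let $U$ be convex, and let $f,g$ be independent of $d$ and affine in $(z,u)$ for each $x$. Suppose that, for some $\beta\in KL$ and $\gamma\in K_\infty$, all nominal $(s,\mu)$-solutions satisfy $|Y(t)|\le\max\{\beta(s,t),\gamma(\mu)\}$. Then (a)-(d) hold.*

**Proof:** Given a relaxed $(s,\mu)$-solution, replace $\nu_t$ and the $u$-marginal of $\pi_t$ by their means. After a change on a null set, this is a nominal $(s,\mu)$-solution with the same $x$. Hence (c) holds. ◁

## 4. Illustrating Examples

The first example shows that Corollary 3.7 fails without the affine structure, even under (H).

**Example 4.1:** Let $x(t)\in\mathbb R$, $y(t)\in\mathbb R^2$, $m=3$ and $a>2.55$. Consider

$$\dot x=-ax+|z_1+Sz_2+Qz_3|+u,\qquad y=\Pi_{|x|}(2z_1), \tag{4.1}$$

where $\Pi_\rho$ is the projection onto $B_\rho$ and

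$$S=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Q=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The right-hand sides are globally Lipschitz. Since $|y|\le|x|$, hypothesis (H) holds with $W(y)=|y|$.

*Constant delays.* For $A=e^{i\theta_1}I+e^{i\theta_2}S+e^{i\theta_3}Q$ we have

$$A^*A=3I+2\cos(\theta_2-\theta_1)S+2\cos(\theta_3-\theta_1)Q+2\sin(\theta_3-\theta_2)\,iSQ.$$

The matrices $S$, $Q$ and $iSQ$ are anticommuting Hermitian involutions. Hence $|A|^2\le3+2\sqrt3<2.55^2$.

Put $F=|z_1+Sz_2+Qz_3|$. For small $\lambda>0$ and all constant delays in $(0,r]$, Plancherel's theorem and (4.1) give

$$\|e^{\lambda\cdot}F\|_{L^2(0,t)}\le2.55\,\|e^{\lambda\cdot}x\|_{L^2(0,t)}+Cs,$$

$$\|e^{\lambda\cdot}x\|_{L^2(0,t)}\le\frac{\|e^{\lambda\cdot}F\|_{L^2(0,t)}}{a-\lambda}+C(s+e^{\lambda t}\mu).$$

If $a-\lambda>2.55$, both norms are at most $C(s+e^{\lambda t}\mu)$. Variation of constants and the Cauchy–Schwarz inequality yield

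$$|y(t)|\le|x(t)|\le C(e^{-\lambda t}s+\mu).$$

Thus (4.1) is globally exponentially ISS for all positive constant delays, uniformly over bounded sets of delays.

*The relaxed system.* If $a>3$, Halanay's inequality gives (3.2) for the output $(x,y)$. Let $a\le3$, and let $Z$ be uniformly distributed on the unit circle. Take $x\equiv1$, $u\equiv0$, and let $\nu_t$ be the law of $Z$. Let the $z$-marginal of $\pi_t$ be the mixture of the laws of $(Z,SZ,QZ)$ and $(Z,-SZ,QZ)$, with weights $(a-1)/2$ and $(3-a)/2$. The mean of $F$ equals $a$, so this is a constant relaxed solution. By Theorem 3.3, **system (4.1) is delay-robustly ISS if and only if $a>3$.**

For $2.55<a\le3$, moreover, no functional $\Phi(x,I_1,\dots,I_k)$ with $C^1$ data satisfies $\dot V\le-\rho(|x|)$ for $u=0$ with $\rho$ positive definite. By (A3) in the Appendix, such a functional would decrease strictly along the constant relaxed solution.

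*Exponential growth.* Let $2.55<a<3$. Choose $\lambda>0$ with $3e^{-\lambda r}>a+\lambda$ and $2e^{-\lambda r}\ge1$. Choose a small $h>0$ and integers $M_i$ with $|M_ih-r_i|\le h$. Apply Lemma 2.3 to the group of order eight generated by $S$ and $Q$, extend $\Lambda,\psi_S,\psi_Q$ with period $1$, and set

$$\tau_1=M_1h,\qquad\tau_2(t)=M_2h+h\psi_S(t/h),\qquad\tau_3(t)=M_3h+h\psi_Q(t/h).$$

For any $k$, the quantity $\Delta_k(\tau)$ is arbitrarily small if first $h$ and then $\varepsilon$ are taken small. Fix a unit vector $e_0$ and put $e(t)=\Lambda(t/h)e_0$. On an $h$-periodic set $\Gamma$ of density at least $1-2\varepsilon$,

$$e(t-\tau_2(t))=Se(t),\qquad e(t-\tau_3(t))=Qe(t).$$

For small $\varepsilon$, the periodic solution of $\dot\omega=-(a+\lambda)\omega+3e^{-\lambda r}\mathbf 1_\Gamma$ satisfies $\omega\ge1$. Take $u=0$, $x(0)=\omega(0)$, and $y=e$ on $[-r,0)$. Then $y(t)=\eta(t)e(t)$, where for $t\ge0$

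$$\eta(t)=\min\{2\eta(t-\tau_1),|x(t)|\},\qquad F(t)\ge\mathbf 1_\Gamma(t)\sum_{i=1}^3\eta(t-\tau_i(t)).$$

Induction by steps gives $\eta(t)\ge e^{\lambda t}$ and $x(t)\ge\omega(t)e^{\lambda t}$. Arbitrarily $C^\infty$-small periodic delay errors therefore make (4.1) exponentially unstable. ◁

The second example uses the relaxed system to prove stability.

**Example 4.2:** Let $m=2$, let $g$ be any map satisfying (P1), and consider

$$\dot x=\big(-1+|z_2|^2-|z_1|^2\big)x,\qquad y=g(x,z,v).$$

If $z$ is regarded as a free input, the first equation has unbounded solutions for constant inputs. The small-gain theorem [9, Theorem 3.1] does not apply to this decomposition.

In the relaxed system, put $e(t)=\langle\nu_t,|\cdot|^2\rangle$. By (2.1c), we have $\dot x=(-1+e(t-r_2)-e(t-r_1))x$. Integration gives

$$|x(t)|\le s\exp\big((r_2-r_1)s^2-t\big).$$

The system is therefore delay-robustly IOS with output $x$. It is delay-robustly ISS whenever (H) holds, whatever the gain $\kappa$. ◁

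## 5. Conclusions

For nonlinear coupled differential and difference equations with distinct point delays, vanishing delay fluctuations are described exactly by the measure-valued system (2.1). Its stability is necessary and sufficient for delay-robust IOS. For outputs of the differential state, and for ISS under a Razumikhin condition, this is also exactly the property that polynomial Lyapunov–Krasovskii functionals certify. It does not follow from stability for all constant delays. The functionals depend on the bounded set and on the offset, and the proofs give no bound on their degree or on the admissible delay error. The distributed delays and time-dependent weights allowed in [9] are not treated.

## Appendix

**Proof of Theorem 3.3:** The implication (a)⇒(b) is immediate.

For (b)⇒(c), approximate a relaxed $(s,\mu)$-solution by Theorem 2.2(b). The approximations are bounded by some $R\ge\max\{s,\mu\}$. For each $\varepsilon$, all but finitely many of them satisfy (3.1). This closed constraint passes to the Young measure, and letting $\varepsilon\to0$ gives (3.2).

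Now assume (c). Young measures do not record values taken on sets of vanishing measure, so we first show that (c) controls these values too. Fix $s$ and $\mu$. Define compact sets $\Omega_t$ and, for any continuous function $x$, maps $y_t[x]:\Omega_t\to\mathbb R^{n_2}$ by recursion. For $t<0$, let $\Omega_t=B_s$ and $y_t[x](\omega)=\omega$. For $t\ge0$, let

$$\Omega_t=\Omega_{t-r_1}\times\dots\times\Omega_{t-r_m}\times E_\mu,$$

and for $\omega=(\omega_1,\dots,\omega_m,v)\in\Omega_t$ put

$$c_t[x](\omega)=\big(y_{t-r_1}[x](\omega_1),\dots,y_{t-r_m}[x](\omega_m),v\big),\qquad y_t[x](\omega)=g\big(x(t),c_t[x](\omega)\big).$$

Thus $\omega$ labels the finite tree obtained by going back from $t$ through the delays until a negative time is reached. Leaves carry initial values and the other nodes carry inputs. The set $\Omega_t$ changes only finitely many times on a bounded time interval.

**Fact I:** *If (c) holds and $(x,\nu,\pi)$ is a relaxed $(s,\mu)$-solution on $[0,T]$, then for almost all $t\in[0,T]$ and all $\omega\in\Omega_t$,*

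$$|H(x(t),y_t[x](\omega))|\le\max\{\beta(s,t),\gamma(\mu)\}.$$

*Proof of Fact I.* Call a measurable family of probability measures $P_t$ on $\Omega_t$ *consistent* if, for almost all $t\ge0$, the $\omega_i$-marginal of $P_t$ is $P_{t-r_i}$ for every $i$. For a consistent family, any solution $x'$ on $[0,T]$ of

$$\dot x'(t)=\int f\big(x'(t),c_t[x'](\omega)\big)P_t(d\omega),\qquad x'(0)=x(0), \tag{A1}$$

gives a relaxed $(s,\mu)$-solution, with measures $y_t[x']_\#P_t$ and $c_t[x']_\#P_t$.

The given relaxed solution arises in this way. Put $P_t=\nu_t$ for $t<0$ and proceed in steps of length $r_1$. To sample from $P_t$, draw $(z,v)$ from $\pi_t$, and then draw each $\omega_i$ independently from $P_{t-r_i}$ conditioned on $y_{t-r_i}[x]=z_i$. Measurable versions of these conditional laws are obtained by disintegrating $dt\,P_t(d\omega)$ along $(t,\omega)\mapsto(t,y_t[x](\omega))$. By induction and (2.1b,c), the family is consistent, $c_t[x]_\#P_t=\pi_t$, and $y_t[x]_\#P_t=\nu_t$.

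A second consistent family $P'_t$ is obtained by drawing all labels independently from fixed laws with supports $B_s$ and $E_\mu$. For $\eta\in(0,1)$, the family $(1-\eta)P_t+\eta P'_t$ is consistent and has support $\Omega_t$.

On bounded sets, the right-hand side of (A1) is Lipschitz in $x'|_{[0,t]}$ for the supremum norm, and passing to the mixed family changes it by $O(\eta)$. For small $\eta$, the corresponding solution $x^\eta$ therefore exists on $[0,T]$, and $x^\eta\to x$ uniformly. Its measure at time $t$ has support $y_t[x^\eta](\Omega_t)$. Apply (3.2) and let $\eta\to0$ along a sequence. This proves Fact I.

Enlarge $\beta$ so that $|H(x,y)|\le\beta(\max\{|x|,|y|\},0)$. By (P1) there is $\alpha\in K_\infty$ with $\alpha(\rho)\ge\rho$ such that $|g|\le\alpha(\rho)$ whenever $|x|,|z_i|,|u|\le\rho$. Put

$$\beta_1(s,t)=\beta(\alpha(s),t),\qquad\gamma_1(\mu)=\max\{\gamma(\mu),\beta(\alpha(\mu),0)\}.$$

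**Fact II:** *For all $R,T,\varepsilon>0$ there is $\delta>0$ such that, if $\Delta_1(\tau)\le\delta$, the estimate*

$$|Y(t)|\le\max\{\beta_1(s,t),\gamma_1(\mu)\}+\varepsilon \tag{A2}$$

*holds within radius $R$ for $t\le T$.*

*Proof of Fact II.* Otherwise there are $(s_k,\mu_k)$-solutions with $\Delta_1(\tau^k)\to0$ that are bounded by $R$ up to times $t_k\le T$ and violate (A2) at $t_k$. We may assume $(s_k,\mu_k,t_k)\to(s,\mu,t_*)$. On $[t_k,t_k+r_1/2]$ the delayed values are bounded by $R$. For large $k$, the solutions therefore exist and are uniformly bounded on some $[0,T']$ with $T'>t_*$. By Theorem 2.2(a), we may assume that they converge there to a relaxed $(s,\mu)$-solution $(x,\nu,\pi)$.

Expand $y^k(t_k)$ by repeated use of (1.1b). The time of the node reached through the delays $i_1,\dots,i_j$ tends to $t_*-r_{i_1}-\dots-r_{i_j}$. Stop each branch at the first node whose limiting time is non-positive. The resulting finite tree does not depend on $k$. Along a subsequence, the inputs at its inner nodes converge to points of $E_\mu$, and the values of $y^k$ at its leaves converge.

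For large $k$, a leaf value is either an initial value, or is computed by (1.1b) from initial values at a time tending to $0$. Its limit thus lies in $B_{s'}$, where $s'=\alpha(\max\{s,\mu\})$.

If $t_*=0$, the root is a leaf and $\lim|Y^k(t_k)|\le\beta(s',0)$. If $t_*>0$, the tree is the one that defines $\Omega_t$ for $t$ slightly less than $t_*$. Hence $y^k(t_k)\to\lim_{t\uparrow t_*}y_t[x](\omega)$ for a labelling $\omega$ with leaves in $B_{s'}$, and Fact I applies with $s'$ in place of $s$. In both cases

$$\lim|Y^k(t_k)|\le\max\{\beta(s',t_*),\gamma(\mu)\}\le\max\{\beta_1(s,t_*),\gamma_1(\mu)\}.$$

This contradicts the violation of (A2) and proves Fact II.

Given $R$ and $\varepsilon$, choose $T$ with $\beta_1(R,T)\le\varepsilon$ and take $\delta$ from Fact II. For $t\le T$ use (A2). For $t>T$ apply (A2) to the solution restarted at $t-T$, whose initial data are bounded by $R$. In either case $|Y(t)|\le\max\{2\beta_1(s,t),2\gamma_1(\mu),2\varepsilon\}$ within radius $R$. This proves (a). ◁

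**Proof of Theorem 3.4:** For $R>0$, let $X$ be the set of pairs $\xi=(x,N)$, where $x\in B_R$ and $N$ is a non-negative measure on $[-r_m,0]\times B_R$ whose first marginal is Lebesgue measure. With the weak topology, $X$ is compact and metrizable. Let $\|\xi\|$ be the least $s$ such that $|x|\le s$ and $N$ is carried by $[-r_m,0]\times B_s$. This function is lower semicontinuous. A function $\varphi$ is identified with the measure $d\theta\,\delta_{\varphi(\theta)}$. The state of a relaxed solution at time $t$ is $\xi(t)=(x(t),d\theta\,\nu_{t+\theta})$.

List the components of $x$, followed by all moments, as $p_1,p_2,\dots$. These extend continuously to $X$ and separate its points. So they embed $X$ homeomorphically as a closed subset of $\mathbb R^{\mathbb N}$. Write the derivative of $p_j$, given by (1.1a) or (3.4), as $b_j(\xi,c)$, where $c=(z,v)$ is regarded as an independent variable. Each $b_j$ is continuous. By (2.1), along any relaxed solution with states in $X$,

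$$\frac{d}{dt}p_j(\xi(t))=\langle\pi_t,b_j(\xi(t),\cdot)\rangle\quad\text{for almost all }t. \tag{A3}$$

*Sufficiency.* Assume (d), and take a relaxed $(s,\mu)$-solution on $[0,T]$. Choose $R\ge s$ that bounds it, and choose $\varepsilon>\zeta(\mu)$.

Every $\xi\in X$ is a limit of ordinary states of norm at most $\|\xi\|$, so (3.5) holds on $X$. The values of $\varphi$ at the distinct points $-r_i$ can be reassigned without changing any integral. Hence (3.6) extends to all $\xi\in X$ and $c\in B_R^m\times E_\mu$. By (A3), $\frac{d}{dt}V(\xi(t))\le-V(\xi(t))+\varepsilon$, and so

$$a_1(|H(x(t))|)\le e^{-t}a_2(s)+2\varepsilon.$$

Letting $\varepsilon\downarrow\zeta(\mu)$ gives statement (c) of Theorem 3.3.

*Necessity.* Assume (c). We construct $V$ from a penalized finite-dimensional value function. Approximation by smooth subsolutions has a finite-dimensional precedent in [17].

By Sontag's lemma on $KL$ functions [15, Proposition 7], there are $a_1,a_2\in K_\infty$ with $a_1(\beta(s,t))\le e^{-t}a_2(s)$. Enlarge $a_2$ so that also $a_1(|H(x)|)\le a_2(|x|)$. Put $\zeta=8\,a_1\circ\gamma$ and $A(\xi)=a_1(|H(x)|)$.

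Fix $R$ and $\varepsilon$. Let $\mu=\zeta^{-1}(\varepsilon)$ and $\mathcal C=B_R^m\times E_\mu$. Every relaxed solution with states in $X$ and inputs in $E_\mu$ satisfies

$$A(\xi(t))\le e^{-t}a_2(\|\xi(0)\|)+\varepsilon/8, \tag{A4}$$

and this holds for all $t$ because $x$ is continuous.

Write $\mathbf p_k=(p_1,\dots,p_k)$ and $\mathbf b_k=(b_1,\dots,b_k)$. A *$k$-path* consists of a time $T\ge0$, a Lipschitz curve $\eta:[0,T]\to\mathbb R^k$, and a Borel map $(\xi,c):[0,T]\to X\times\mathcal C$. No relation between them is imposed. Its *defect* and its *payoff* are

$$\mathcal E=|\eta(T)-\mathbf p_k(\xi(T))|+\int_0^Te^{t-T}\big(|\eta-\mathbf p_k(\xi)|+|\dot\eta-\mathbf b_k(\xi,c)|\big)dt,$$

$$J=e^T\big(A(\xi(T))-\varepsilon/2-k\mathcal E\big).$$

Let $\Psi_k(\eta_0)$ be the supremum of $J$ over all $k$-paths with $\eta(0)=\eta_0$.

**Fact III:** *Consider $k$-paths $(L_k,\eta^k,\xi^k,c^k)$ with $k\to\infty$, $L_k\to L<\infty$, and defects tending to zero. Along a subsequence, there is a continuous curve $\xi:[0,L]\to X$ such that $\xi^k(L_k)\to\xi(L)$ and $\eta^k_j(0)\to p_j(\xi(0))$ for each $j$, and (A4) holds at $t=L$.*

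*Proof of Fact III.* For fixed $j$, the function $\eta_j^k$ differs by $o(1)$, uniformly, from

$$p_j(\xi^k(L_k))-\int_t^{L_k}b_j(\xi^k,c^k).$$

These functions are bounded and equi-Lipschitz. If $L=0$, let $\xi(0)$ be a limit point of $\xi^k(L_k)$; then (A4) holds by the enlargement of $a_2$.

Let $L>0$, and continue the paths by constants where necessary. By a diagonal argument, each $\eta^k_j$ converges uniformly to a Lipschitz function $\eta_j$, and $p_j(\xi^k(t))\to\eta_j(t)$ almost everywhere. Since the image of $X$ is closed, there is a continuous curve $\xi(t)=(x(t),N_t)$ with $p_j(\xi(t))=\eta_j(t)$ for all $j$. Moreover $\xi^k(t)\to\xi(t)$ almost everywhere, and $\xi^k(L_k)\to\xi(L)$. We may assume that $c^k$ generates a Young measure $\pi$. Passing to the limit shows that $(\xi,\pi)$ satisfies (A3) for every $j$. In particular, (2.1a) holds.

It remains to show that $\xi$ is the state of a relaxed solution. Define $\nu_t$ for $t<0$ by disintegrating $N_0$, and for $t\ge0$ by (2.1b). Let $\pi^i_t$ be the $z_i$-marginal of $\pi_t$. For a polynomial $q$, apply (A3) and the product rule to the integral of $q(t+\theta,y)$ against $N_t$ over $\theta\in[-r_i,0]$. The derivatives in $t$ and in $\theta$ cancel. Integration in time gives

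$$\int_{[-r_i,0]\times B_R}q(t+\theta,y)\,N_t(d\theta,dy)+\int_0^t\langle\pi^i_{t'},q(t'-r_i,\cdot)\rangle dt'=\int_{-r_i}^t\langle\nu_{t'},q(t',\cdot)\rangle dt'.$$

Polynomials determine compactly supported measures, so this is an identity between measures in time and $y$. The first measure on the left lives on the time interval $[t-r_i,t]$, and the second on $[-r_i,t-r_i]$. Restriction to the latter interval gives (2.1c). Restriction to the former, with $i=m$, gives $N_t=d\theta\,\nu_{t+\theta}$. Hence $\xi$ is the state of a relaxed solution, and (A4) applies. This proves Fact III.

**Fact IV:** *For all large $k$ and all $\xi\in X$,*

$$A(\xi)-\varepsilon/2\le\Psi_k(\mathbf p_k(\xi))\le a_2(\|\xi\|)+\varepsilon/2.$$

*Proof of Fact IV.* A path with $T=0$ gives the lower bound. Suppose that the upper bound fails for infinitely many $k$. Then there are points $\xi_0^k\in X$ and paths of duration $T_k$ starting at $\mathbf p_k(\xi^k_0)$ with

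$$J_k>a_2(\|\xi_0^k\|)+\varepsilon/2. \tag{A5}$$

Since $J_k>0$, their defects are at most $k^{-1}\max_XA$, and $A(\xi^k(T_k))>\varepsilon/2$. Choose $T_0>0$ with $e^{-T_0}a_2(R)\le\varepsilon/8$.

If $T_k>T_0$ infinitely often, apply Fact III to the final pieces of length $T_0$, whose defects are no larger. This gives $\lim A(\xi^k(T_k))\le\varepsilon/4$ along a subsequence, a contradiction.

Otherwise we may assume $T_k\to L\le T_0$ and apply Fact III to the whole paths. Then $\xi^k_0\to\xi(0)$, and

$$\limsup J_k\le e^L\big(A(\xi(L))-\varepsilon/2\big)\le a_2(\|\xi(0)\|)\le\liminf a_2(\|\xi^k_0\|).$$

This contradicts (A5) and proves Fact IV.

Fix such a $k\ge n_1$ and write $\Psi=\Psi_k$. Precede a path from $\eta$ by a straight segment from $\eta'$ to $\eta$ whose duration tends to zero. This gives $\Psi(\eta')\ge\Psi(\eta)-k|\eta-\eta'|$. By Fact IV, $\Psi$ is therefore finite and $k$-Lipschitz on $\mathbb R^k$.

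Next fix $(\xi,c)\in X\times\mathcal C$ and put $\mathbf b=\mathbf b_k(\xi,c)$. Paths that begin with the segment $\eta+t\mathbf b$, $0\le t\le h$, along which $(\xi,c)$ is held constant, show that

$$\Psi(\eta)\ge e^h\Psi(\eta+h\mathbf b)-k\int_0^he^t|\eta+t\mathbf b-\mathbf p_k(\xi)|\,dt.$$

At every point of differentiability of $\Psi$, and hence almost everywhere,

$$\nabla\Psi(\eta)\cdot\mathbf b_k(\xi,c)+\Psi(\eta)\le k|\eta-\mathbf p_k(\xi)|. \tag{A6}$$

Let $\tilde\Psi$ be a mollification of $\Psi$ with radius $\varepsilon/(4k)$. Then $|\tilde\Psi-\Psi|\le\varepsilon/4$. The vector $\mathbf b_k(\xi,c)$ in (A6) does not depend on $\eta$, so the inequality can be averaged. For all $(\xi,c)\in X\times\mathcal C$ we obtain

$$\nabla\tilde\Psi(\mathbf p_k(\xi))\cdot\mathbf b_k(\xi,c)+\tilde\Psi(\mathbf p_k(\xi))\le\varepsilon/4. \tag{A7}$$

Polynomials are dense in $C^1$ on a ball containing $\mathbf p_k(X)$, and $\mathbf b_k$ is bounded. Choose a polynomial $\Phi$ so close to $\tilde\Psi$ that its values, and the left-hand side of (A7), change by at most $\varepsilon/4$. By Fact IV and (A7), the polynomial functional $V=\Phi\circ\mathbf p_k$ satisfies (3.5) and (3.6). ◁
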